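# Only the Squared Loss Survives: Tight Limits of Randomized Truthful Regression with Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression in which each of several agents owns a data set and may misreport its labels to lower its own loss. For the absolute loss, Dekel, Fischer and Procaccia gave a truthful 3-approximation for one-parameter models and left higher dimensions open. We determine the optimal approximation ratio in every dimension $d\ge2$, over all randomized mechanisms that are truthful in expectation and use no payments. It is exactly $1+2C$, where $C$ measures how poorly individual agents' features cover those of their peers, and a weighted random dictatorship attains it. Hence no bounded ratio is possible, even for two agents fitting a line. For the loss $|\cdot|^p$, the optimal ratio grows linearly in $C$ for every $p\ne2$. With two agents, the squared loss is the only power loss that admits a guarantee independent of the features.

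## 1 Introduction

Linear regression is often run on data pooled from sources that later depend on the fitted model. For example, a retail chain may predict demand from figures supplied by its store managers (Dekel et al., 2010). Each manager wants accurate predictions for their own store and can distort the figures to obtain them. A truthful mechanism removes this incentive at some cost in accuracy.

This cost is well understood when each agent holds one point. Real sources hold many points, and different sources observe different parts of the feature space. For this setting, Dekel et al. (2010) conjectured that deterministic truthful mechanisms become dictatorial beyond one dimension. Randomization is the natural way around such a barrier, which leads to our question: ***How accurately can a randomized truthful mechanism fit a linear model to data sets owned by strategic agents?***

We show that, in the worst case, it cannot improve on letting one random agent choose the model. The proof has three main difficulties.

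**① Noise acts as money.** A mechanism can output a distant model with small probability. This harms the agents by different amounts, so it can imitate payments. Random dictatorship theorems for voting assume that there are no payments. We construct a limit in which these implicit payments vanish.

**② Rich preferences come with large loss.** An agent has flexible preferences only when no linear model fits its data well, and there an approximation guarantee says little. We transfer each agent's power between such instances and instances with small optimal loss.

**③ The exponent changes the geometry.** Spreading out labels flattens an agent's loss when $p<2$ and steepens it when $p>2$. The two regimes need different transfer arguments.

Our contributions are as follows:

- **Exact ratio for the absolute loss.** For any number $n\ge2$ of agents, the optimal ratio is $1+2C$ (Theorems 1 and 2). It equals $3-2/n$ for shared features and is unbounded in general.
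- **All other exponents.** For $p>1$ with $p\ne2$, the optimal ratio is $\Theta_p(C)$, already with eight points per agent (Theorem 3).
- **A dichotomy.** For two agents, a ratio independent of the features exists if and only if $p=2$ (Corollary 1).

### 1.1 Related Work

**Truthful regression.** Dekel et al. (2010) introduced our model. For constant functions and homogeneous linear functions of one variable, they proved that the optimal deterministic ratio is 3. Lu et al. (2009) proved a randomized lower bound of 1.33 for the facility location form of the constant case, and Balkanski and Zhu (2024) study these classes with advice. With one point per agent, Chen et al. (2018) constructed truthful mechanisms in all dimensions, and Huang et al. (2026) found the optimal deterministic ratio for squared error. We know of no earlier lower bound that excludes a constant ratio for truthful-in-expectation regression with data sets.

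**Truthful classification.** Meir et al. (2012) analyze random dictatorships for classification with shared inputs. Meir et al. (2011) prove that $3-2/n$ is optimal there by reducing to voting over three classifiers. Theorem 1 adapts their dictatorship analysis, and Theorem 2 also embeds three alternatives. A regression mechanism can leave those alternatives, which creates difficulty ①.

**Social choice.** We use the theorem of Hylland (1980), with published proofs by Dutta et al. (2007) and Nandeibam (2013). Arguments with menus, narrow valleys and non-separable quadratic preferences go back to Border and Jordan (1983), Barberà and Peleg (1990), and Zhou (1991). Dutta et al. (2002) prove a random dictatorship theorem on convex domains under stochastic-dominance truthfulness, a stronger requirement than ours. Implicit payments are a form of money burning (Hartline and Roughgarden, 2008).

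## 2 Linear Regression with Strategic Agents

**Regression.** There are $n\ge2$ agents. Agent $i$ has a public feature matrix $X_i\in\mathbb R^{m_i\times d}$ and private labels $y_i\in\mathbb R^{m_i}$. We call $(X_1,\dots,X_n)$ the *design*. For a fixed $p\ge1$, agent $i$'s loss at the model $\beta\in\mathbb R^d$ is
$$R_i(\beta)=\|X_i\beta-y_i\|_p^p .$$
Its labels are *consistent at* $b$ if $y_i=X_ib$.

**Strategic manipulations.** A mechanism $M$ knows the design and maps reported labels to a *lottery*, that is, a probability distribution on $\mathbb R^d$. We assume no continuity, invariance or computational efficiency. We write $\mu(f)$ for the expectation of $f$ under a lottery $\mu$. An agent's *menu* is the set of lotteries it can obtain when the other reports are fixed.

**Definition 1 (Truthful).** $M$ is truthful if $M(y)(R_i)\le M(y_i',y_{-i})(R_i)$ for all $y$, $i$ and $y_i'$, where $R_i$ is the loss defined by $y_i$.

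**Performance measure.** $M$ has ratio at most $\alpha$ if, for every $y$,
$$M(y)\Big(\sum_iR_i\Big)\le\alpha\min_\beta\sum_iR_i(\beta).$$

## 3 Coverage-Weighted Random Dictatorship

One agent's data is a good substitute for the pooled data when its features cover every direction that matters to the others.

**Definition 2 (Coverage).** Let $N_i(v)=\|X_iv\|_p^p$. Let $\kappa_i$ be the least constant with $\sum_{j\ne i}N_j\le\kappa_iN_i$, and set
$$C=\Big(\sum_i\kappa_i^{-1}\Big)^{-1}.$$

We consider designs with $0<\kappa_i<\infty$. Since $N_i\ge(1+\kappa_i)^{-1}\sum_jN_j$, every such design satisfies
$$\sum_i\frac1{1+\kappa_i}\le1. \tag{1}$$
Verma et al. (2025) use a leave-one-out comparison of designs, in the opposite direction, to state incentive guarantees for contextual bandits.

The *coverage-weighted random dictatorship* selects agent $i$ with probability $C/\kappa_i$ and outputs a minimizer of that agent's reported loss.

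**Theorem 1.** *This mechanism is truthful and has ratio at most $2^{p-1}(1+2^pC)$. For $p=1$, the bound is $1+2C$.*

**Proof outline.** The dictator's model is close to the optimum in the dictator's own seminorm, and $\kappa_i$ converts this into a bound for the other agents. All full proofs are in the appendices.

## 4 Limits of Truthful Regression

**Absolute loss.** Our first main result matches Theorem 1 for every feasible coverage vector.

**Theorem 2 (Absolute loss).** *Let $p=1$ and $n,d\ge2$, and let $\kappa_1,\dots,\kappa_n>0$ satisfy (1). For every $\alpha<1+2C$, there is a design with these coverage constants on which no truthful mechanism has ratio at most $\alpha$.*

Taking $\kappa_i=n-1$ gives identical feature matrices and the ratio $3-2/n$. Taking $n=2$ and $\kappa_1=\kappa_2=\kappa$ gives $1+\kappa$, which is unbounded.

**Proof outline.** We choose labels for which each loss is a linear preference over a triangle plus a charge for leaving it. When the agents' stakes vanish at suitably nested rates, the charges become negligible relative to every stake. Hylland's theorem then assigns each agent a probability $q_i$. We show that agent $i$ retains this power against peers with consistent labels, which forces ratio $1+2q_i\kappa_i$.

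**Other exponents.** For $p>1$, a constant number of points suffices.

**Theorem 3 (Other exponents).** *For every $p>1$ with $p\neq2$, there is $c_p>0$ with the following property. For all $n,d\ge2$ and $\Gamma\ge1$, there is a design with $C\le\Gamma$ and at most eight points per agent on which every truthful mechanism has ratio at least $c_p\Gamma$.*

**Proof outline.** Agent 1 cares mostly about the first coordinate and agent 2 about the second. On consistent labels, a small ratio forces each to control its own coordinate. We show that this control persists against all the reports we need. The two guarantees are incompatible at a profile of non-separable quadratic losses.

**Corollary 1.** *For two agents and $d\ge2$, truthful mechanisms can achieve a ratio bounded over all designs if and only if $p=2$.*

## 5 Conclusion

With the absolute loss, a weighted random dictatorship is worst-case optimal among all truthful mechanisms. It is optimal up to a constant for every other exponent except 2. Accurate pooling of heterogeneous strategic data under these losses therefore requires further assumptions, payments or a weaker incentive guarantee.

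## A Leftover Proofs

**Conventions.** We prove the lower bounds for $d=2$; appending zero columns gives larger $d$. Throughout,
$$z_1=(1,0),\qquad z_2=(0,1),\qquad z_3=(-1,-1).$$
Sequences that need not converge are taken to their limits along a fixed free ultrafilter. Such limits exist in compact sets, commute with continuous maps and preserve weak inequalities. The letter $L$ denotes constants that do not depend on the variable tending to its limit.

### A.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* An agent's report matters only when it is selected, and then the truth is optimal. Let $\beta_i$ minimize $R_i$, let $\beta^*$ minimize $\sum_jR_j$, and put $R_j^*=R_j(\beta^*)$. The triangle inequality gives $N_i(\beta_i-\beta^*)\le2^pR_i^*$. Hence
$$\sum_jR_j(\beta_i)\le R_i^*+2^{p-1}\sum_{j\ne i}\big(R_j^*+N_j(\beta_i-\beta^*)\big)\le2^{p-1}\Big(\sum_jR_j^*+2^p\kappa_iR_i^*\Big).$$
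Average over $i$ with weights $C/\kappa_i$. ∎

*Proof of Corollary 1.* Theorems 2 and 3 cover $p\ne2$. For $p=2$, diagonalize $X_1^\top X_1$ and $X_2^\top X_2$ simultaneously by congruence. In the new coordinates,
$$R_i(\beta)=\min R_i+\sum_k\lambda_{ik}(\beta_k-a_{ik})^2,$$
where the $\lambda_{ik}\ge0$ are public. Let the agent with the larger $\lambda_{ik}$ choose coordinate $k$, breaking ties in favor of agent 1. This is truthful. Writing $\Delta=a_{1k}-a_{2k}$, coordinate $k$ costs $\min_i\lambda_{ik}\Delta^2$. If this is positive, it is at most twice the optimum $\lambda_{1k}\lambda_{2k}\Delta^2/(\lambda_{1k}+\lambda_{2k})$. ∎

### A.2 Proof of Theorem 2

We use one cited theorem and a standard payment bound (cf. Myerson, 1981).

**Hylland's theorem** (Dutta et al., 2007; see also Nandeibam, 2013). *Let $\mathcal V$ be the set of utility vectors on three alternatives with minimum 0, maximum 1 and a unique maximizer, called the top. Suppose a map from $\mathcal V^n$ to lotteries over the alternatives makes truthful reporting maximize each agent's expected utility, whatever the others report. Suppose also that it selects a common top with probability one. Then there is a probability vector $q$ such that the map always selects agent $i$ with probability $q_i$ and outputs its top.*

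**Lemma 1.** *On an interval $(0,t_0]$, suppose that $Y$ is bounded, $0\le P(t)\le Lt$, and $tY(t)-P(t)\ge tY(t')-P(t')$ for all $t,t'$. Then $P(t)=o(t)$ as $t\to0$.*

*Proof.* Adding the inequalities for $(t,t')$ and $(t',t)$ shows that $Y$ is nondecreasing. Letting $t'\to0$ gives $P(t)\le t\,(Y(t)-Y(0^+))$. ∎

**Step 1: The design.** Put $\theta_i=1/(1+\kappa_i)$ and $r=1-\sum_i\theta_i\ge0$. For $k\in\{1,2,3\}$, let
$$w_{ik}=\theta_i+r\,\mathbf 1\{i=k\}\ \ (n\ge3),\qquad w_{ik}=\theta_i+2r\,\mathbf 1\{i=k\}\ \ (n=2).$$
Agent $i$ holds $m$ copies of the feature $(w_{ik}/m)z_k$ for each $k$.

Let $Z(v)=\sum_k|z_k^\top v|$. Then $N_i\ge\theta_iZ$ and $\sum_{j\ne i}N_j\le(1-\theta_i)Z$. For $n=2$, the second bound uses $2|z_k^\top v|\le Z(v)$. Both bounds are equalities when $v\perp z_c$ for $c=\min(i,3)$, so the coverage constants are exactly $\kappa_i$. If $a,b$ are the other two indices, this equality reads
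$$\sum_{j\ne i}W_j=\kappa_iW_i,\qquad W_j:=w_{ja}+w_{jb}. \tag{2}$$

Suppose that for every $m$ some truthful mechanism has ratio at most $\alpha$. We show that $\alpha\ge1+2C$.

**Step 2: Voting with charges.** Let $\lambda(\beta)=(\beta_1,\beta_2,1-\beta_1-\beta_2)$, and call the point with $\lambda=e_k$ *vertex $k$*. Let $\phi_k$ be $\lambda_k$ clipped to $[0,1]$, and let $\xi_k=|\lambda_k-\phi_k|$.

A point in direction $k$ can be labeled so that its loss is $w_{ik}/m$ times either $|\lambda_k|=\phi_k+\xi_k$ or $|\lambda_k-1|=1-\phi_k+\xi_k$. A *type* is a vector $u_i\in\prod_k[-w_{ik},w_{ik}]$. Represent it by giving the second label to a fraction $(1+u_{ik}/w_{ik})/2$ of these points, rounded down. After an $O(1/m)$ rounding of $u_i$, the loss is exactly
$$\tfrac12\sum_k(w_{ik}+u_{ik})-u_i\cdot\phi+w_i\cdot\xi. \tag{3}$$

The expectations of $\phi$ and $\xi$ are bounded uniformly in $m$, the latter by the ratio guarantee. Denote their limits at the type profile $u$ by $\phi(u)$ and $\xi(u)$, and put $B(u)=\|\xi(u)\|_1$. The limit has three properties:

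- Truthful reporting maximizes $u_i\cdot\phi-w_i\cdot\xi$.
- The sum of the losses (3) is at most $\alpha$ times its value at any vertex.
- $|\sum_k\phi_k(u)-1|\le B(u)$.

If $u$ and $u'$ differ only in agent $j$'s type, truthfulness and the positivity of the weights give
$$B(u)\le L\big(B(u')+\|u_j\|_1\big). \tag{4}$$

Say that a type *has top $k$* if its $k$th coordinate is positive and the other two are negative. For such a type, $(\phi,\xi)=(e_k,0)$ is the unique best outcome. Let $h_i^k$ be the type with $w_{ik}$ in coordinate $k$ and $-w_{il}$ in each other coordinate $l$. It has zero loss at vertex $k$, so the outcome at the profile $h^k$ is $(e_k,0)$. Replacing the types one at a time and applying truthfulness shows that

$$\text{the outcome is }(e_k,0)\text{ whenever all types have top }k. \tag{5}$$

**Step 3: The charges vanish.** Let $\mathcal D$ consist of all permutations of $(\sigma,-\sigma,-1)$ with $0<\sigma\le1$. Affine normalization is a bijection from $\mathcal D$ to $\mathcal V$.

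Let $t_1,\dots,t_n$ range over $\{1,\frac12,\frac13,\dots\}$, and put $s_k=t_1\cdots t_k$ and $s_0=1$. Write $\operatorname{Lim}_k$ for the iterated limit that first sends $t_1\to0$, then $t_2\to0$, and so on up to $t_k$. Let $\operatorname{Lim}_0$ be the identity and $\operatorname{Lim}=\operatorname{Lim}_n$. The scaled types below are admissible once $t_1$ is small. We claim that
$$\operatorname{Lim}\ B(s_1u_1,\dots,s_nu_n)/s_n=0\qquad\text{for all }u\in\mathcal D^n. \tag{6}$$

Let $u^k=(s_1u_1,\dots,s_ku_k,h^1_{k+1},\dots,h^1_n)$. We prove $\operatorname{Lim}_kB(u^k)/s_k=0$ by induction. The case $k=0$ is (5). For the inductive step, treat $t_k=t$ as a small real parameter and define
$$Y(t)=\operatorname{Lim}_{k-1}u_k\cdot\phi(u^k),\qquad P(t)=\operatorname{Lim}_{k-1}w_k\cdot\xi(u^k)/s_{k-1}.$$
By (4) and the inductive hypothesis, $P(t)\le Lt$. Agent $k$'s truthfulness, divided by $s_{k-1}$, gives the remaining hypothesis of Lemma 1. So $P(t)/t\to0$, which proves (6).

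Now define $\bar\phi(u)=\operatorname{Lim}\phi(s_1u_1,\dots,s_nu_n)$. By (6), it is a probability vector. Divide agent $i$'s truthfulness inequality by $s_i\ge s_n$. By (6), the charges disappear in the limit, so $\bar\phi$ is truthful without charges. By (5), it respects a common top. Hylland's theorem shows that $\bar\phi$ is a random dictatorship with some weights $q$. Since $\sum_iq_i=1=\sum_iC/\kappa_i$, we can fix an agent $i$ with $q_i\kappa_i\ge C$.

**Step 4: Agent $i$ keeps its power against consistent peers.** Write coordinates in the order $(a,b,c)$ of (2). Put $u_i=(\sigma,-\sigma,-1)$ and $u_j=(-1,1,-1)$ for $j\ne i$.

Start from $v^{n+1}=(s_iu_i,h^b_{-i})$. For $j=n,\dots,1$, obtain $v^j$ from $v^{j+1}$ by setting agent $j$'s type to $s_ju_j$. We claim that
$$\operatorname{Lim}B(v^{j+1})/s_j=0\qquad(1\le j\le n). \tag{7}$$
By (4), (5) and Lemma 1, $B(tu_i,h^b_{-i})=o(t)$. Since $s_i/s_n$ does not depend on $t_1$, this proves (7) for $j=n$. The other cases follow by downward induction, because (4) gives $B(v^j)\le L(B(v^{j+1})+3s_j)$ and $s_j/s_{j-1}=t_j\to0$.

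Every $\operatorname{Lim}\phi(v^j)$ is therefore a probability vector. On probability vectors, $u_j\cdot\phi=2\phi_b-1$ for $j\ne i$. Agent $j$'s truthfulness at $v^j$, together with (7), gives $\operatorname{Lim}\phi_b(v^j)\ge\operatorname{Lim}\phi_b(v^{j+1})$. For $j=i$, the two profiles coincide. Hence
$$\operatorname{Lim}\phi_b(v^{n+1})\le\bar\phi_b(u)=1-q_i. \tag{8}$$
At $v^{n+1}$, agent $i$ could obtain $(e_b,0)$. So $\sigma\phi_a-\sigma\phi_b-\phi_c\ge-\sigma$ there, which gives $\phi_c(v^{n+1})\le2\sigma$.

**Step 5: A bad instance.** Give agent $i$ the type $(\tau,-\tau,-w_{ic})$ for small $\tau>0$, and give its peers $h^b_{-i}$. Let $(\phi,\xi)$ be the outcome. Compare with the report $s_iu_i$, apply $\operatorname{Lim}$ and (8), and let $\sigma\to0$. This yields
$$\tau(\phi_a-\phi_b)-w_{ic}\phi_c-w_i\cdot\xi\ \ge\ \tau(2q_i-1).$$
Thus $\phi_a-\phi_b\ge2q_i-1$ and $\phi_c+\|\xi\|_1=O(\tau)$. It follows that $\phi_a+\phi_b=1+O(\tau)$, so both $\phi_a$ and $1-\phi_b$ are at least $q_i-O(\tau)$.

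By (3), each peer $j$ has loss at least $q_iW_j-O(\tau)$, and agent $i$ has loss at least $W_i/2-\tau$. The total loss at vertex $b$ is $W_i/2+\tau$. Letting $\tau\to0$ and using (2),
$$\alpha\ge1+2q_i\kappa_i\ge1+2C.\qquad∎$$

**Remark.** For rational weights and suitable $m$, one can instead use $mw_{i1}$, $mw_{i2}$ and $2mw_{i3}$ copies of $(1,0)$, $(0,1)$ and $(\frac12,\frac12)$. This multiplies (3) by $m$. The bound therefore holds for fitting a line to unweighted points with inputs in $\{0,\frac12,1\}$.

## B Other Exponents: Proof of Theorem 3

### B.1 Common tools

**Reduction to two agents.** It suffices to treat $n=2$ with $\kappa_2\le\Gamma$. For larger $n$, replace agent 1 by $n-1$ clones whose features and labels are scaled by $(n-1)^{-1/p}$. Then $C\le\kappa_2\le\Gamma$. A truthful mechanism for the cloned design induces one for the original design with the same ratio: as the clones switch one at a time to a common lie, their common loss never decreases.

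Put $\epsilon=1/\Gamma$ and suppose the ratio is at most $\alpha<\infty$. We show that $\alpha\epsilon$ is bounded below by a constant depending only on $p$. The designs below are symmetric under swapping both the agents and the coordinates. All losses are strictly convex, and we call the minimizer of a loss its *peak*.

**Lemma 2.** *Each agent's menu contains the point mass at the other agent's reported peak.*

*Proof.* Let $y_2$ have peak $b$. At $(X_1b,X_2b)$ the optimum is zero, so the outcome is $b$. Agent 2's truthfulness then forces the outcome $b$ at $(X_1b,y_2)$. The other case is symmetric. ∎

**Lemma 3.** *Let $A(v)=v_1^2+\theta v_2^2$ with $\theta\ge1$. For $|s|\le1$, let $a_s=b+se_1$, let $\nu_s$ be a lottery, and put $V(s)=\nu_s(A(\cdot-a_s))$ and $m_s=\nu_s(\beta_1)-(b_1+s)$. Suppose that, for all $s,s'$,*
$$V(s)\le s^2,\qquad V(s')\le\nu_s(A(\cdot-a_{s'})),\qquad m_s^2\le rV(s).$$
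*Then $\nu_s(|\beta-a_s|^2)\le2\sqrt r$.*

*Proof.* We have $V(s+h)\le V(s)-2hm_s+h^2\le V(s)+2|h|\sqrt r+h^2$. Sum over increasingly fine partitions, starting from $V(0)=0$. ∎

**The final profile.** Let $H(v)=\sum_k(z_k^\top v)^2\le3|v|^2$. Put $a^1=(0,1)$, $a^2=(0,0)$ and $H_i=H(\cdot-a^i)$. By Minkowski's inequality, every lottery $\omega$ satisfies
$$\sqrt{\omega(H_1)}+\sqrt{\omega(H_2)}\ge\sqrt2. \tag{9}$$
The point $o=(\frac12,0)$ lies on the horizontal line through $a^2$ and has $H_1(o)=3/2$. The point $a^2$ lies on the vertical line through $a^1$. We will contradict (9) by showing that agent 1 can nearly secure $o$ while agent 2 can nearly secure $a^2$.

**Spread pairs.** Let $g(x)=|x-1|^p+|x+1|^p-2$. It is positive for $x\ne0$, with $g(x)\sim p(p-1)x^2$ near zero and $g(x)\sim2|x|^p$ near infinity.

A *pair of weight $w$* in direction $k$ consists of two copies of the feature $w^{1/p}z_k$. Giving it *center $a$ and spread $K$* means using the labels $w^{1/p}(z_k^\top a\pm K)$. For $K>0$, its loss minus its minimum is
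$$wK^pg\big(z_k^\top(\beta-a)/K\big).$$
We use such pairs to approximate the quadratics
$$Q(\beta)=\sum_kc_k\big(z_k^\top(\beta-a)\big)^2,\qquad c_k\ge0. \tag{10}$$
Let $\mathcal C_p$ be the space of continuous functions with finite norm $\sup_\beta|f(\beta)|/(1+|\beta|^p)$.

### B.2 The case $1<p<2$

Agent $i$ holds one pair of weight $w_{ik}/2$ in each direction $k$, where $w_{11}=w_{22}=1$ and all other $w_{ik}=\epsilon$. Thus $\kappa_1,\kappa_2\le\Gamma$.

**Step 1: Quadratic reports.** Take $Q$ as in (10) with $c_1,c_2>0$, and an integer $K\ge1$. Center agent $i$'s pairs at $a$. If $c_k>0$, use spread $l_kK$, where $p(p-1)(w_{ik}/2)l_k^{p-2}=c_k$. If $c_3=0$, use spread $K^2$ in direction 3. Let $Q^K$ denote both this report and $K^{2-p}$ times its excess loss.

Put $\psi_K(\beta)=\min(|\beta|^2,K^{2-p}|\beta|^p)$. Since $g(x)$ is within constant factors of $\min(x^2,|x|^p)$,
$$Q^K\to Q\text{ locally uniformly},\qquad L^{-1}\psi_K-L\le Q^K\le L(1+\psi_K). \tag{11}$$
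If all $c_k>0$, then also $Q^K\le L_pQ$, where $L_p=\sup_{x\neq0}g(x)/(p(p-1)x^2)$.

**Lemma 4.** *Let one agent report $Q^K$ while the other makes a fixed report $y$. The outcomes $\mu_K$ have a weak limit $\mu$ with finite second moment. Moreover, $\mu_K(f)\to\mu(f)$ for every $f\in\mathcal C_p$, and $\mu_K(\tilde Q^K)\to\mu(\tilde Q)$ for every such quadratic $\tilde Q$ of either agent.*

*Proof.* Lemma 2 and (11) bound $\mu_K(\psi_K)$ uniformly. On $|\beta|\ge T$, we have $|\beta|^p\le\min(T,K)^{p-2}\psi_K(\beta)$. This gives tightness and convergence on $\mathcal C_p$. Fatou's lemma gives the finite second moment.

By truthfulness, $\mu_K(Q^K)\le\lim_{K'}\mu_{K'}(Q^K)=\mu(Q^K)$. By dominated convergence, the right side tends to $\mu(Q)$. Let $\chi_T$ be a compactly supported continuous cutoff that equals 1 on $|\beta|\le T$. Since $\mu_K(\chi_TQ^K)\to\mu(\chi_TQ)$,
$$\lim_K\mu_K\big((1-\chi_T)Q^K\big)\le\mu\big((1-\chi_T)Q\big),$$
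and the right side vanishes as $T\to\infty$. By (11), $\tilde Q^K\le L(1+Q^K)$, so the tails of $\tilde Q^K$ vanish too. ∎

Call $\mu$ the *outcome of $Q$ against $y$*. By Lemma 4, it is at least as good for $Q$ as the outcome of any other quadratic against $y$, and as the peak of $y$. Also, an agent with true loss $R$ has truthful expected loss at most $\mu(R)$ against $y$.

Put $\eta=(2\alpha\epsilon)^{1/p}$. We may assume $\eta\le1/24$. Choose $\theta\ge1$ with $\theta^{-1/2}(1+(2\epsilon)^{-1/p})\le\eta$. Let $A(v)=v_1^2+\theta v_2^2$ and $A_a=A(\cdot-a)$.

**Step 2: A consistent agent 1 wins horizontal conflicts.** Let $b=a+De_1$ with $D\ne0$. Let $\mu$ be the outcome of agent 2's quadratic $A_b$ against labels consistent at $a$. We claim that
$$\mu(A_a)\le24\eta D^2. \tag{12}$$

Choose coordinates with $a=0$, and write $S=\mu(A)$ and $m=\mu(\beta_1)$. From $\mu(A_b)\le D^2$ we get $S\le2Dm$. Since $m^2\le S$, this gives $S\le4D^2$. Therefore
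$$\mu\big((\beta_1-2D)^2\big)\le4D^2-S=:4D^2\rho^2,\qquad\mu(\beta_2^2)\le4D^2/\theta,$$
where $\rho\ge0$. Now let agent 2's true labels be consistent at $2b$, with loss
$$R(\beta)=\epsilon|\beta_1-2D|^p+\epsilon|\beta_1+\beta_2-2D|^p+|\beta_2|^p.$$
By Jensen's and Minkowski's inequalities,
$$\mu(R)\le|2D|^p\big(2\epsilon(\rho+\theta^{-1/2})^p+\theta^{-p/2}\big).$$

At the truthful profile, the optimum is at most $2\epsilon|2D|^p$, and the total loss is at least $|\beta_1|^p+|\beta_2|^p$. So both coordinates of the truthful outcome have $L^p$-norm at most $\eta|2D|$. Agent 2's truthful expected loss is then at least $2\epsilon(1-2\eta)^p|2D|^p$. Comparing with $\mu(R)$ and taking $p$th roots gives $\rho\ge1-3\eta$. Hence $S=4D^2(1-\rho^2)\le24\eta D^2$.

**Step 3: Agent 1 wins them against every report.** Fix any report $y_2$ and any point $a$. Let $\nu$ be the outcome of agent 1's quadratic $A_a$ against $y_2$, and put $S=\nu(A_a)$ and $m=\nu(\beta_1-a_1)$.

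For $b=a+De_1$, consider the profiles $(A_a^K,A_b^K)$. Agent 1 can deviate to labels consistent at $a$, and agent 2 can deviate to $y_2$. By Lemma 4, (11), (12) and Fatou's lemma, the truthful outcomes have a weak limit $\omega$ with
$$\omega(A_a)\le24\eta D^2,\qquad\omega(A_b)\le S-2Dm+D^2.$$
Minkowski's inequality gives $|D|\le\sqrt{\omega(A_a)}+\sqrt{\omega(A_b)}$. Hence $S-2Dm+10\sqrt\eta\,D^2\ge0$ for all $D$, so $m^2\le10\sqrt\eta\,S$.

Lemma 3 now applies with $r=10\sqrt\eta$. Put $\gamma^2=2\sqrt r$. Against any report with peak $b$, agent 1 has a quadratic whose outcome is within $L^2$-distance $\gamma$ of $b+se_1$, for each $|s|\le1$. By symmetry, the same holds for agent 2 and $b+se_2$.

**Step 4: The contradiction.** Let $\omega_K$ be the outcome at $(H_1^K,H_2^K)$. Step 3, with target $a^2$, gives $\omega_K(H_2^K)\le3L_p\gamma^2$.

For agent 1, use the target $o$. On $|\beta-o|\le1$, $H_1^K\to H_1$ uniformly. Elsewhere, $H_1^K\le L_pH_1\le9L_p|\beta-o|^2$. Therefore
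$$\lim_K\omega_K(H_1^K)\le\big(\sqrt{3/2}+\sqrt3\,\gamma\big)^2+9L_p\gamma^2.$$
Pass to the weak limit and apply Fatou's lemma and (9). This gives $\sqrt2\le\sqrt{3/2}+O_p(\gamma)$. So $\gamma$, and hence $\alpha\epsilon$, is bounded below in terms of $p$. ∎

### B.3 The case $p>2$

Agent $i$ holds two main points. When labeled consistently at $b$, their loss is $P_i(\cdot-b)$, where
$$P_1(v)=|v_1|^p+\epsilon|v_2|^p,\qquad P_2(v)=\epsilon|v_1|^p+|v_2|^p.$$
Each agent also holds one pair of weight $\delta$ in each of the three directions. Thus $\kappa_1,\kappa_2\le\Gamma$. It suffices to bound $\alpha\epsilon$ from below under the assumption that ratio $\alpha$ is achievable along a sequence $\delta\to0$.

**Step 1: A limit mechanism.** A *finite type* of agent $i$ is a tuple $(a,b,c)$ with loss $P_i(\cdot-b)+Q$, where $Q$ is given by (10). It is *consistent* if $a=b$ and $c=0$. Represent a finite type by labeling the main points consistently at $b$ and giving the pairs center $a$ and spreads $K_k$, where $p(p-1)\delta K_k^{p-2}=c_k$.

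For every $\zeta>0$, we have $|g(x)-p(p-1)x^2|\le\zeta x^2+L_\zeta|x|^p$. So, after subtracting the pairs' minima, the represented losses converge in $\mathcal C_p$ to the loss of the type. Their peaks converge as well.

By Lemma 2, the outcomes have bounded $p$th moments. Their limits are positive linear functionals $\mu$ on $\mathcal C_p$ with $\mu(1)=1$, which we still call lotteries. The Jensen and Cauchy–Schwarz inequalities used below, Lemma 3 and (9) hold for these functionals by positivity.

Add a *strong type* $\langle a\rangle$ with loss $E_a=|\cdot-a|^2$. Against a finite type, its outcome is the limit as $t\to\infty$ of the outcomes for $P_i(\cdot-a)+tE_a$. The opponent's guarantee from Lemma 2 bounds the $p$th moments, so this limit exists. Passing to the limit, after dividing the strong agent's inequalities by $t$, gives a mechanism $M$ on profiles with at most one strong type. It satisfies:

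- **(G1)** No agent gains by a deviation within these profiles.
- **(G2)** Each agent's expected loss is at most its loss at the other's peak.
- **(G3)** The ratio is at most $\alpha$ on consistent profiles.

We may also assume that $M$ commutes with all maps $T\beta=\lambda\beta+\beta_0$, $\lambda\ne0$. These act on types by $(a,b,c)\mapsto(Ta,Tb,|\lambda|^{p-2}c)$ and $\langle a\rangle\mapsto\langle Ta\rangle$. Each conjugate of $M$ satisfies (G1)–(G3), and (G2) bounds its $p$th moments at a given profile uniformly in $T$. The group is solvable, so it has an invariant mean as a discrete group (Greenleaf, 1969). Averaging the conjugates with this mean preserves the linear inequalities (G1)–(G3) and gives the required symmetry.

Let $\mathcal O$ be agent 2's menu against $\langle0\rangle$. It is closed under dilations, and the menu against $\langle a\rangle$ is its translate by $a$. Let $r\in[0,1]$ be the least constant such that
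$$\nu(\beta_1)^2\le r\,\nu(|\beta|^2)\qquad\text{for all }\nu\in\mathcal O. \tag{13}$$
For a finite type of agent 2 with loss $F$, let $U(F,a)$ be its truthful expected loss against $\langle a\rangle$. By (G1), this is the minimum of $\nu(F)$ over the menu. Put $f=P_2$.

**Step 2: A monotonicity inequality.** For all $a,a'$ and $t\ge0$,
$$U(f,a')-U(f,a)\le U(f+tE_a,a')-U(f+tE_a,a). \tag{14}$$
Indeed, $t\mapsto U(f+tE_a,a')$ is a minimum of nondecreasing affine functions. It is therefore concave, nondecreasing and continuous on $[0,\infty)$. Its derivative equals $M(\langle a'\rangle,f+tE_a)(E_a)$ almost everywhere. By agent 1's truthfulness, this quantity is smallest when $a'=a$. Integrating in $t$ proves (14).

**Step 3: A consistent agent 2 secures the share $r$.** We claim that
$$U(f,e_1)\le(1-r)\epsilon. \tag{15}$$
For $r=0$, this is (G2). Otherwise, fix $\nu\in\mathcal O$ with $m=\nu(\beta_1)\neq0$, and put $S=\nu(|\beta|^2)$ and $r'=m^2/S$. Fix $\zeta>0$, let $h>0$ be small, and set $t=\zeta/h$.

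For $a=se_1$ with $0\le s\le1$, we have $\nabla f(a)=Ge_1$, where $G=\epsilon ps^{p-1}\le p$. Convexity and (13) give
$$U(f+tE_a,a)\ge f(a)-\frac{rG^2}{4t}.$$

Against $\langle a+he_1\rangle$, agent 2 can obtain the image of $\nu$ under $\beta\mapsto a+he_1+\lambda\beta$. Choose $\lambda=-(G+2th)m/(2tS)$, which is $O(h)$. Since $f(a+v)\le f(a)+Gv_1+L(|v|^2+|v|^p)$, uniformly in $s$,
$$U(f+tE_a,a+he_1)\le f(a)+Gh+th^2-\frac{r'(G+2th)^2}{4t}+O(h^2).$$
Subtracting the two bounds and applying (14),
$$U(f,a+he_1)-U(f,a)\le h\Big[(1-r')G+\zeta+\frac{(r-r')p^2}{4\zeta}\Big]+O(h^2).$$
Take $1/h$ to be an integer and sum over $s=0,h,\dots,1-h$, using $U(f,0)=0$. Let $h\to0$, then $r'\to r$, and then $\zeta\to0$. This proves (15).

**Step 4: The share $r$ is small.** Put $\eta=(\alpha\epsilon)^{1/p}$. Let agents 1 and 2 be consistent at $e_1$ and $0$, respectively. The optimum is at most $\epsilon$, and the total loss is at least $|\beta_1-1|^p+|\beta_2|^p$. By (G3), the outcome satisfies $\mu(E_{e_1})\le2\eta^2$.

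The strong type $\langle e_1\rangle$ can make the same report, so its own outcome obeys the same bound. Convexity of $f$ then gives $U(f,e_1)\ge\epsilon(1-2p\eta)$. With (15), we obtain $r\le2p\eta$.

Put $\gamma^2=2\sqrt{2p\eta}$. By (G1), (G2), (13) and Lemma 3, against any finite type with peak $b$, the report $\langle b+se_1\rangle$ gives agent 1 an outcome within $L^2$-distance $\gamma$ of $b+se_1$, for $|s|\le1$. By symmetry, the same holds for agent 2 and $b+se_2$.

**Step 5: The contradiction.** Let $F_i^t=P_i(\cdot-a^i)+tH_i$, and let $\omega_t=M(F_1^t,F_2^t)$. Agent 1 can deviate to obtain $\nu_t=M(\langle o\rangle,F_2^t)$.

Put $H_*=\inf_{t>0}\nu_t(H_2)$. For every $t'>0$, agent 2's truthfulness gives
$$\nu_t(P_2)/t\le\nu_{t'}(P_2)/t+\nu_{t'}(H_2)-H_*.$$
Let $t\to\infty$ and then take the infimum over $t'$. This shows that $\nu_t(|\beta|^p)=o(t)$. Consequently,
$$\omega_t(H_1)\le\omega_t(F_1^t)/t\le\nu_t(F_1^t)/t\le\big(\sqrt{3/2}+\sqrt3\,\gamma\big)^2+o(1).$$
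The same argument for agent 2's deviation $\langle a^2\rangle$ gives $\omega_t(H_2)\le3\gamma^2+o(1)$. By (9),
$$\sqrt2\le\sqrt{3/2}+2\sqrt3\,\gamma.$$
Thus $\gamma>1/20$, and $\alpha\epsilon$ is bounded below in terms of $p$. ∎

## C Scope and Future Work

Our results determine worst-case approximation ratios. They do not characterize all truthful mechanisms on a fixed design, and special designs, such as those with axis-aligned features, admit better ratios. Theorem 2 uses compactness and gives no explicit bound on the number of points per agent. Two questions remain open: *(i)* the dependence of the randomized ratio on that number when $p=1$, and *(ii)* the exact constant in Theorem 3.
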